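# On Rao-Blackwellized Collisions and the Query Complexity of Graph Sampling on Slowly Mixing Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A random-walk sampler may pay one mixing time for every effectively independent sample, and Rao-Blackwellizing the target function does not change this. We instead Rao-Blackwellize the collisions between walks and use them to rebalance the sample. Suppose that we are given a bound $\tau$ on the mixing time of a connected non-bipartite graph, and bounds $K(t)$ on its normalized $2t$-step return probabilities. We construct a sample with signed weights that, outside an event of probability $0.02$, estimates every function at least as well in mean square as $T$ independent stationary samples. Up to factors polylogarithmic in $T$ and $\tau$, it costs $\Phi(T)=T+\max_{t\le\tau}t\min\{K(t),\sqrt{TK(t)}\}$ queries. For example, take a $d$-regular graph on $n$ nodes, with spectrum bounded away from $-1$, made of internally expanding communities of at least $n/k$ nodes each. The average of a $[0,1]$-valued function is then estimated within $\epsilon$ using $\tilde O(k\tau+\sqrt{n/d}/\epsilon+1/\epsilon^2)$ queries, against $O(\tau/\epsilon^2)$ for the random walk. We also prove a converse for all adaptive crawlers that pay for each node they read. On regular graphs the worst-case query complexity is $\min\{\tau/\epsilon^2,\Phi(1/\epsilon^2)\}$ up to polylogarithmic factors. This holds for small $\epsilon$, at least logarithmic $\tau$, and every nonincreasing $K$ that stays above an absolute constant and is flat over logarithmically many initial steps.**

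## I. Introduction

Many large networks can be examined only by requesting one node at a time and following the links that come back. Averages over such a network are usually estimated from a random walk, whose accuracy is limited by the bottlenecks of the network. If the walk needs $\tau$ steps to mix, an error of $\epsilon$ can take on the order of $\tau/\epsilon^2$ steps. Two weakly connected communities are enough to cause this, because the walk learns their relative size only by crossing between them about $1/\epsilon^2$ times. Chierichetti and Haddadan [3] proved that, in the worst case over graphs of given mixing time and average degree, no crawler avoids this product.

One line of research changes the trajectory. Non-backtracking [4] and self-repellent [5] walks lower the asymptotic variance. A self-avoiding walk attains error $O(\sqrt{\log t}/t)$ as $t\to\infty$ on a fixed graph [6], a limit in which every node has been visited many times. Another line changes the estimator. Lee, Xu and Eun [1], building on [2], replace the target function by its average over the neighbors of the current node, and ask how much such neighborhood exploration is worth once its cost is counted; see [7] for longer look-ahead. Their exact formula shows that the asymptotic variance falls by at most four marginal variances, however slow the walk is.

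Community structure has also been addressed directly. Mouw and Verdery [8] found in simulations that remembering neighbor lists greatly reduces the effect of bottlenecks. Koehler, Lee and Vuong [9] proved that a chain with $k$ slow modes mixes to within $\epsilon$ quickly when started from $\tilde O(k/\epsilon^2)$ stationary samples. A crawler, however, would pay a mixing time for each of those samples.

In this paper we determine how often a crawler has to pay for slow mixing. We use the neighborhood information that costs nothing, namely the neighbor lists already downloaded. Overlaps between these lists are Rao-Blackwellized collision counts, and they reveal where the current sample is too dense. Moving weight away from those places removes slowly varying errors, while walking removes rapidly varying ones. Each alternation of the two doubles the effective sample size.

Theorem 1 bounds the resulting cost on every connected non-bipartite graph in terms of its return probabilities. When the graph consists of a few large expanding communities, the mixing time is paid polylogarithmically many times instead of $1/\epsilon^2$ times. Theorem 2 is a matching lower bound on regular graphs, under mild conditions on the return-probability bounds. It covers every form of paid neighborhood exploration, including location-dependent and adaptive ones. To our knowledge, neither bound was known.

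Several ingredients are borrowed. Collisions have been used to estimate graph size [10] and to build spectral clustering oracles [11], [12]. Reweighting by an estimate of the sampling density is known to accelerate Monte Carlo integration [13], [14]. Alternating smoothing with coarse correction is the principle of multigrid [15], and branching trajectories go back to splitting [16].

## II. Preliminaries

### A. Crawling Model and Return Probabilities

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a connected, non-bipartite simple graph with $n$ nodes, neighbor sets $N(x)$ and degrees $d(x)$. The goal is to estimate $\mathbb E_u(f)=\frac1n\sum_xf(x)$ for labels $f:\mathcal N\to[0,1]$. A *query* at $x$ returns $f(x)$ and the identifiers in $N(x)$. A *crawler* is a randomized algorithm that receives an arbitrary seed node and may query the seed or any node already listed. It *succeeds* if its output is within $\epsilon$ of $\mathbb E_u(f)$.

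Let $\mathbf P$ be the simple random walk and $\pi(x)=d(x)/(2|\mathcal E|)$ its stationary distribution. Norms and inner products are those of $L^2(\pi)$, and $\nu(g)=\sum_x\nu(x)g(x)$. The mixing time $t_{\rm mix}$ is the first time at which the total variation distance to $\pi$ is at most $1/4$ from every start. After $j\,t_{\rm mix}$ steps this distance is at most $2^{-j}$ [17, Sec. 4.5].

Write $p_t(x,y)=\mathbf P^t(x,y)/\pi(y)$, which is symmetric, and define
$$\kappa(t)=\max_x\|p_t(x,\cdot)\|^2=\max_x\frac{\mathbf P^{2t}(x,x)}{\pi(x)}.$$
This function is nonincreasing. Roughly, a walk of $t$ steps spreads over at least a fraction $1/\kappa(t)$ of the graph. By Cauchy–Schwarz, $\kappa(t)\le5/4$ implies $t_{\rm mix}\le t$.

### B. Rao-Blackwellization for Collision Counts

Two walkers at $X$ and $Y$ give the collision score $p_0(X,Y)=\mathbb I\{X=Y\}/\pi(Y)$. Conditioning on the previous position of one walker, or of both, turns this score into
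$$p_1(x,y)=2|\mathcal E|\frac{\mathbb I\{y\in N(x)\}}{d(x)d(y)},\qquad p_2(x,y)=\frac{2|\mathcal E|}{d(x)d(y)}\sum_{z\in N(x)\cap N(y)}\frac1{d(z)}.$$
Up to the unknown factor $2|\mathcal E|$, the score $p_1$ can be computed for any two queried nodes. So can $p_2$ when the graph is known to be regular.

We use the score $p_r$, with **$r=1$ in general and $r=2$ for regular graphs**. Its second moment against a stationary node is at most $\kappa(r)$. On a $d$-regular graph $\kappa(0)=n$ and $\kappa(1)=n/d$, and $\kappa(2)\le2n/d^2$ if there are no 4-cycles. Each Rao-Blackwellization can thus gain a factor of order $d$ without any extra query.

## III. Applying Rao-Blackwellized Collisions for Graph Sampling

The crawler is given an integer $\tau\ge\max\{2,t_{\rm mix}\}$ and a nonincreasing function $K$ with $K(t)\ge\kappa(t)$ for $r\le t\le\tau$. For $T\ge1$ let
$$\Phi(T)=T+\max_{r\le t\le\tau}\;t\,\min\left\{K(t),\sqrt{TK(t)}\right\}.\tag{1}$$
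All proofs are in the Appendix.

### A. Branching Walks

A *branching walk* has checkpoints $t_0>t_1>\dots>0$, which count the steps still to be made. It also has widths $m_t$, each dividing the next. It starts with $m_{t_0}$ independent particles of law $\mu$. Between consecutive checkpoints $t>t'$, each particle is replaced by $m_{t'}/m_t$ copies, which walk $t-t'$ steps independently. Let $L$ be the empirical distribution of the final particles.

**Lemma 1:** For every $g$, we have $\mathbb EL(g)=\mu(\mathbf P^{t_0}g)$ and
$$\operatorname{Var}L(g)\le\sum_{\text{checkpoints }t}\frac1{m_t}\,\mu\big(\mathbf P^{t_0-t}[(\mathbf P^tg)^2]\big).$$
If $m_{t_0}=1$, the right side also bounds $\mathbb EL(g)^2$. □

### B. The Sampler

Round $T$ and the values of $K$ up to powers of two ($1,2,4,\dots$), which at most doubles $\Phi$. Set $K(t)=K(r)$ for $t<r$. Let $\bar\tau$ be the largest power of two not exceeding $\tau$, and let $\ell=2+\log_2\bar\tau$. Let $\Gamma$ be the least power of two with $\Gamma\ge200\ell^2\log_2(2T)$, and put $\theta=\ell^2/\Gamma$. Finally let $T_0=\min\{T,K(\bar\tau)\}$ and $T_j=2^jT_0$, and define $J$ by $T_J=T$.

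The sampler maintains a weighted sample $\nu_j=\sum_a\alpha_a\delta_{x_a}$, with real weights summing to one. The initial sample $\nu_0$ consists of $\Gamma T_0$ independent stationary nodes with equal weights.

In round $j=0,\dots,J-1$, let $s\ge r$ be the least power of two with $K(s)\le T_j$. Then $s\le\bar\tau$, since $J\ge1$ forces $T_0=K(\bar\tau)$. Put $m=\Gamma T_j$ and $h=2s+2$. We use two kinds of branching walk.

- A *probe* has one root and checkpoints $s,s/2,\dots,1,0$. Its width $b_t$ is the least power of two with $b_t\ge\sqrt{K(t)/T_j}$.
- A *forest* has stationary roots and checkpoints $\bar\tau,\bar\tau/2,\dots,s,0$. Its width is $\Gamma K(t)$ at $t\ge s$ and $m$ at $0$.

The round uses fresh randomness and a step size $\eta$, and has four steps.

1. *Spread.* Run a probe $L_a$ from each $x_a$, and put $\hat\nu=\sum_a\alpha_aL_a$.
2. *Measure.* Grow a forest with final particles $Z_1,\dots,Z_m$. From each $Z_i$, walk $2-r$ steps and run a probe $M_i$. Put
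$$y_i=\sum_{x,v}\hat\nu(x)M_i(v)p_r(x,v),\qquad\bar y=\frac1m\sum_iy_i.$$
Repeat with an independent forest and probes to get $Z_i'$, $y_i'$ and $\bar y'$.
3. *Rebalance.* Form
$$\tilde\nu=\nu_j-\frac{\eta}{2m}\sum_{i=1}^m\Big[(y_i-\bar y')\delta_{Z_i}+(y_i'-\bar y)\delta_{Z_i'}\Big].$$
The added weights sum to zero.
4. *Smooth.* Split each particle of $\tilde\nu$ into two of half the weight, and let all of them walk $h$ steps independently. The result is $\nu_{j+1}$.

The crawler knows $y_i$ only up to the factor $2|\mathcal E|$. When $J\ge1$, it therefore begins with an independent pilot run of the initialization and of steps 1–2 of round $0$, and uses $\eta=1/\bar y_{\rm pilot}$. The unknown factor cancels in $\eta y_i$. If $\bar y_{\rm pilot}=0$, it returns $\nu_0$.

To see why a round helps, consider an error along an eigenvector with eigenvalue $\lambda$, and put $x=\lambda^h\in[0,1]$. On average, step 3 multiplies the error by $1-\eta x$ and step 4 multiplies it by $x$. For $\eta$ near one, the product is small on the whole spectrum. The forest is a poor sample of $\pi$, but its error enters only multiplied by the current error.

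Say that $\nu=\sum_a\alpha_a\delta_{x_a}$ has *quality* $(A,B)$ if, for every $g$,
$$\mathbb E(\nu(g)-\pi(g))^2\le A\|g\|^2,\qquad\mathbb E\sum_a\alpha_a^2g(x_a)^2\le B\|g\|^2.$$

**Lemma 2:** Let $\nu_j$ have quality $(A,B)$. Then $\mathbb E(\bar y-1)^2\le3\theta(A+B)$. For fixed $\eta\in[3/4,5/4]$, the sample $\nu_{j+1}$ has quality $(A_+,B_+)$, where
$$B_+=\tfrac12B+2\theta(A+B),\qquad A_+=\tfrac19A+1.6B+19\theta(A+B)+B_+.\quad\square$$

**Theorem 1:** Given $\tau$, $K$, $T$ and any seed, the sampler can be implemented with
$$O\big(\Phi(T)\log^3(2T)\log^3(2\tau)\big)$$
queries so that the following holds. There is an event $\mathcal A$ of probability at least $0.98$ such that the output $\nu$ satisfies
$$\mathbb E\big[(\nu(g)-\pi(g))^2\,\mathbb I_{\mathcal A}\big]\le\frac{\operatorname{Var}_\pi(g)}T\qquad\text{for every }g:\mathcal N\to\mathbb R.\quad\square$$

The weights do not depend on $g$. The degree bias is removed by the usual ratio estimator. Let $\bar d$ be the average degree, and let $W$ be a known upper bound on $\bar d\cdot\frac1n\sum_x1/d(x)$. This quantity is at most $\bar d$, and it equals one on regular graphs.

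**Corollary 1:** For $0<\epsilon\le1$ and $T=40W/\epsilon^2$, the estimator $\nu(f/d)/\nu(1/d)$ succeeds with probability at least $3/4$. □

### C. Graphs with Communities

Suppose that the nodes are partitioned into communities of stationary mass at least $1/k$ each. Let $\bar g$ be the function that replaces $g$ by its $\pi$-average on each community. We say that the communities have *internal gap* $\rho\in(0,1]$ if
$$\rho\|g-\bar g\|^2\le\langle g,(\mathbf I-\mathbf P)g\rangle\qquad\text{for all }g.$$
This condition allows arbitrarily weak links between communities. The crawler does not need to know the partition.

**Lemma 3:** Let a reversible chain have such a partition, and let its eigenvalues be at least $-1+\zeta$ for some $\zeta\in(0,1]$. Then $\kappa(t)\le k+e^{-\zeta\rho t}/\min_x\pi(x)$. □

**Corollary 2:** Suppose that the walk on $\mathcal G$ satisfies the hypotheses of Lemma 3. Given $k,\rho,\zeta,\tau,W$ and a bound $S\ge\kappa(r)$, a crawler succeeds with probability at least $3/4$ using
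$$\tilde O\left(k\tau+\frac{\sqrt{WS}}{\zeta\rho\,\epsilon}+\frac W{\epsilon^2}\right)$$
queries. Here $\tilde O$ hides factors polylogarithmic in $n,\tau,W$ and $1/\epsilon$. One may always take $S=2|\mathcal E|$, and $S=n/d$ on $d$-regular graphs. □

As an example, take two 3-regular expanders on $n/2$ nodes each, both with constant absolute spectral gap, and join them by $n^{1/3}$ disjoint edges. The mixing time is $\tilde O(n^{2/3})$. For the indicator of one side, the reweighted walk has asymptotic variance of order $n^{2/3}$, with or without the Rao-Blackwellization of [1]. By that criterion, an error of $n^{-1/6}$ takes order $n$ steps. Corollary 2 reaches this error with $\tilde O(n^{2/3})$ queries, which is the price of a single burn-in up to logarithms.

## IV. Neighborhood Exploration: The Limit for All Crawlers

### A. Matching Lower Bound

Let $\mathcal C(K,\tau)$ be the class of regular graphs, of any size and degree, with $t_{\rm mix}\le\tau$ and $\kappa(t)\le K(t)$ for $2\le t\le\tau$. Let $N^\star$ be the least query budget with which some crawler succeeds with probability at least $3/4$ for every graph in the class, every $f$ and every seed.

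Put $T=\epsilon^{-2}$ and $r=2$. Corollary 1 gives one upper bound on $N^\star$, and $O(T)$ separate burn-ins give another. Together they show that $N^\star$ is at most $\min\{\tau T,\Phi(T)\}$ times a power of $\log(\tau T)$.

**Theorem 2:** There is an absolute constant $C$ with the following property. Let $\epsilon\le1/C$, $T=\epsilon^{-2}$, $\Lambda=\ln(\tau T)$ and $t_*=\lceil C\Lambda\rceil$. Suppose that $\tau\ge t_*$, and that $K$ is nonincreasing with $K(\tau)\ge C$ and $K(2)=K(t_*)$. Then
$$\frac{\min\{\tau T,\Phi(T)\}}{C\Lambda^2}\;\le\;N^\star\;\le\;C\Lambda^6\min\{\tau T,\Phi(T)\}.\quad\square$$

The flatness condition is mild, since raising $K$ to $K(2)$ on the first $t_*$ steps multiplies $\Phi$ by at most $t_*$.

The terms of (1) have a simple meaning. At scale $t$ the graph may consist of $K(t)$ clusters, each taking about $t$ queries to leave. If $K(t)\le T$, the crawler must visit a constant fraction of them. If $K(t)>T$, it must visit $\sqrt{TK(t)}$ of them, enough to record $T$ collisions between clusters. The only alternative is to mix $T$ times.

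### B. Construction of Hard Graphs

For a graph $H$ with maximum degree at most $\Delta$ and Laplacian $\mathbf L_H$, define
$$\mathbf Q=\mathbf I-(\beta/\Delta)\mathbf L_H,\qquad0<\beta\le1/2.$$
This matrix is symmetric, stochastic and positive semidefinite. Write $\kappa_Q$ for its function $\kappa$ under the uniform distribution. The next lemma turns each node of $H$ into a cluster that takes about $1/\beta$ queries to leave.

**Lemma 4:** Fix positive integers $k,\Delta,N,\tau$ and an integer $1/\beta\ge2$. For all large $d$, a labeled $k$-node graph $H$ of maximum degree at most $\Delta$ can be mapped to a random labeled simple $d$-regular graph $G$, with the same average label, so that:

(a) With probability at least $0.99$, $\kappa_G(2)\le14k$ and $\kappa_G(t+2)\le\kappa_Q(t)+1/8$ for $1\le t\le\tau$.

(b) Any $N$-query crawler on $G$ is simulated exactly by a crawler on $H$ with a uniformly random seed. In expectation, the latter makes at most $4\beta N$ queries besides its first. □

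**Lemma 5:** There is an absolute constant $c>0$ with the following property. Let $\epsilon\le c$, $T=\epsilon^{-2}$, $k\ge200$ and $\frac12k^{-1/2}\le\gamma\le\frac12$. There are integers $\Delta$ and $k'\le k$, and a random $\{0,1\}$-labeled graph $H$ on $k'$ nodes, such that:

(a) With probability at least $0.99$, its degrees are at most $\Delta$ and, for all $\beta\le1/2$ and all $t$,
$$\kappa_Q(t)\le\min\{3+ke^{-c\beta t},\ 1+ke^{-c\beta\gamma t}\}.$$

(b) A crawler with a uniformly random seed and at most $c\min\{k,\,T/\gamma,\,\sqrt{Tk}/\ln k\}$ queries succeeds with probability at most $0.6$. □

## V. Conclusion

Rao-Blackwellizing the target function changes the asymptotic variance by a bounded amount. Rao-Blackwellizing the collisions, and rebalancing with them, can make the mixing time an additive cost up to logarithms. Under the conditions of Theorem 2, the better of this sampler and the plain walk is optimal among all crawlers up to polylogarithmic factors.

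These results have limits. The sampler needs bounds on the mixing time and the return probabilities. We have not optimized its constants or logarithms, and we have not tested it on data. The lower bound is a worst-case statement for regular graphs, in the model where reading a label costs a query.

## Appendix

### A. Proof of Lemma 1

Let $U_t$ be the average of $\mathbf P^tg$ over the particles at checkpoint $t$. As $t$ decreases, $U_t$ is a martingale ending at $U_0=L(g)$. Its increment into checkpoint $t$ is an average of $m_t$ conditionally independent centered terms. Each particle there has law $\mu\mathbf P^{t_0-t}$, so the variance of the increment is at most the $t$-th summand. The summand for $t_0$ bounds $\operatorname{Var}U_{t_0}$, and it equals $\mathbb EU_{t_0}^2$ when $m_{t_0}=1$. ∎

### B. Proof of Lemma 2

Write $\nu=\nu_j$ and $\xi=\hat\nu-\nu\mathbf P^s$. Let $\mathcal F$ contain all randomness through step 1.

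*Spreading.* Given the weighted sample, the probes $L_a$ are independent and $\xi$ is centered. By Jensen's inequality, $\operatorname{Var}L_a(g)\le\mathbf P^s(g^2)(x_a)$. This bound and Lemma 1, each combined with the definition of $B$ and the invariance of $\pi$, give
$$\mathbb E\xi(g)^2\le B\|g\|^2,\qquad\mathbb E\xi(g)^2\le B\sum_t\frac{\|\mathbf P^tg\|^2}{b_t}.\tag{2}$$

*One measurement.* Put $q_i=\sum_vM_i(v)p_r(v,\cdot)$, so that $y_i=\hat\nu(q_i)$. The function $q_i$ is independent of $\mathcal F$, and
$$\pi(q_i)=1,\qquad\mathbb E[q_i\mid Z_i=z]=p_{s+2}(z,\cdot),\qquad\|\mathbf P^sq_i\|^2\le\kappa(s+r)\le T_j.$$
Apply Lemma 1 to the function $p_{r+t}(\cdot,x)$ and average over $x\sim\pi$. This gives
$$\mathbb E\big[\|\mathbf P^tq_i\|^2\mid Z_i\big]\le\sum_{t'}\frac{\kappa(r+t+t')}{b_{t'}}.$$
We have $\kappa(r+t+t')\le\sqrt{K(t)K(t')}\le T_jb_tb_{t'}$, and a probe has at most $\ell$ checkpoints. Moreover,
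$$y_i-1=[\nu(\mathbf P^sq_i)-1]+\xi(q_i),$$
and these two terms are orthogonal given $q_i$ and $Z_i$. By (2),
$$\mathbb E[(y_i-1)^2\mid Z_i]\le V:=T_j(A+\ell^2B),\qquad\text{where }V/m\le\theta(A+B).\tag{3}$$

*Averaging over a forest.* Let $\hat\pi$ be the empirical distribution of the $Z_i$. Define
$$F(g)=\frac1m\sum_i(y_i-1)g(Z_i),\qquad e(z)=\hat\nu(p_{s+2}(z,\cdot))-1.$$
Given $\mathcal F$ and the forest, the variables $y_i-1$ are independent with means $e(Z_i)$. Hence
$$\mathbb E[F(g)\mid\mathcal F]=\langle e,g\rangle=\hat\nu(\mathbf P^{s+2}g)-\pi(g).$$
By (2) and orthogonality, $\mathbb E\langle e,g\rangle^2\le(A+B)\|g\|^2$ for every $g$. Consequently,
$$\begin{aligned}\mathbb E\|\mathbf P^t(eg)\|^2&=\sum_x\pi(x)\,\mathbb E\langle e,\,g\,p_t(x,\cdot)\rangle^2\\&\le(A+B)\sum_z\pi(z)g(z)^2p_{2t}(z,z)\le(A+B)\kappa(t)\|g\|^2.\end{aligned}\tag{4}$$
Also $\mathbb E\|eg\|^2\le V\|g\|^2$, by (3) and Jensen's inequality.

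Put $F^\circ(g)=F(g)-\langle e,g\rangle$. It is the sum of two orthogonal terms. The first is $F(g)-\hat\pi(eg)$, whose second moment is at most $V\|g\|^2/m$ by (3). The second is $\hat\pi(eg)-\pi(eg)$. We bound it by Lemma 1, conditionally on $\mathcal F$, using (4) at the checkpoints $t\ge s$. The result is
$$\mathbb EF^\circ(g)^2\le\left[\frac{2V}m+\frac{\ell(A+B)}\Gamma\right]\|g\|^2\le3\theta(A+B)\|g\|^2.\tag{5}$$
Since $\hat\nu(1)=1$, we have $\bar y-1=F(1)=F^\circ(1)$. This proves the first claim.

*Rebalancing.* Let $\pi(g)=0$, and use primes for the second forest. Then
$$\tilde\nu(g)=\nu\big((\mathbf I-\eta\mathbf P^h)g\big)-\eta\,\xi(\mathbf P^{s+2}g)-\frac\eta2R(g),\tag{6}$$
where
$$R(g)=F^\circ(g)+F'^{\circ}(g)-F'(1)\hat\pi(g)-F(1)\hat\pi'(g).$$
The two forests and their probes are independent given $\mathcal F$, so $\mathbb E[R(g)\mid\mathcal F]=0$. The three terms of (6) are therefore orthogonal.

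Next, $\hat\pi(g)$ is independent of $F'(1)$ and satisfies $\mathbb E\hat\pi(g)^2\le\|g\|^2$. The same holds with the forests exchanged. So each of the four terms of $R(g)$ obeys the bound in (5), and
$$\mathbb E\big(\tfrac\eta2R(g)\big)^2\le12\eta^2\theta(A+B)\|g\|^2\le19\theta(A+B)\|g\|^2.$$

By (3), $\mathbb E[(y_i-\bar y')^2\mid Z_i]\le4V$. Each $Z_i$ and $Z_i'$ has law $\pi$. The new particles thus increase the second quality constant by at most $2\eta^2V/m\le4\theta(A+B)$.

*Smoothing.* Splitting halves the second quality constant, and walking preserves it. This gives $B_+$. Furthermore, $\nu_{j+1}(g)$ equals $\tilde\nu(\mathbf P^hg)$ plus a conditionally centered term of second moment at most $B_+\|g\|^2$.

Apply (6) to $\mathbf P^hg$. Since $h$ is even,
$$\|\mathbf P^h-\eta\mathbf P^{2h}\|\le\max_{0\le x\le1}|x-\eta x^2|\le\tfrac13.$$
With (2) and $\eta^2\le1.6$, this gives $A_+$ for centered $g$. The weights sum to one, so the bound extends to every $g$. ∎

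### C. Proofs of Theorem 1 and Corollary 1

*Accuracy.* Assume first that stationary nodes are drawn exactly. Put $v_0=1/(\Gamma T_0)$, so that $\nu_0$ has quality $(v_0,v_0)$. This suffices if $J=0$.

Otherwise, Lemma 2 gives $\mathbb E(\bar y_{\rm pilot}-1)^2\le6\theta/\Gamma\le6/200^2$. By Chebyshev's inequality, $|\bar y_{\rm pilot}-1|\le1/5$ with probability at least $0.99$. In that case $\eta\in[3/4,5/4]$. Condition on such a pilot.

Suppose that $\nu_j$ has quality $(10v_j,v_j)$. Lemma 2 and $\theta\le1/200$ give
$$B_+=(\tfrac12+22\theta)v_j=:v_{j+1},\qquad A_+\le(3.3+231\theta)v_j\le5v_j\le10v_{j+1}.$$
Since $J\theta\le1/200$, induction yields
$$10v_J=\frac{10(1+44\theta)^J}{\Gamma T}\le\frac1T.$$
Applying the quality bound to $g-\pi(g)$ gives the stated inequality.

The sampler uses $N_0=O((J+1)\Gamma T_0)$ stationary nodes. Generate each by a separate walk of $\tau\lceil\log_2(100N_0)\rceil$ steps from the seed. The actual and ideal runs can then be coupled to agree with probability at least $0.99$. Let $\mathcal A$ be the event that they agree and that the pilot, if there is one, is good.

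*Cost.* Charge one query for every step of every particle, and write $\Phi=\Phi(T)$. We have $\tau T_0\le2\Phi$, so the stationary nodes cost $O((J+1)\Gamma\Phi\log(2N_0))$. In round $j$, the definition of $s$ gives three bounds.

- If $t\ge s$, then $K(t)\le T_j$, so $tK(t)\le\Phi$.
- If $r\le t<s$ is a checkpoint, then $K(t)>T_j$, so $T_jtb_t\le2t\sqrt{T_jK(t)}\le2\Phi$. If $t<r$, then $T_jb_t\le2\max\{T_j,\sqrt{T_jK(r)}\}\le2\Phi$.
- Either $s=r$ or $K(s/2)>T_j$. In both cases $sT_j\le2\Phi$.

Hence a forest costs $O(\ell\Gamma\Phi)$, and probing and smoothing cost $O(\ell\Phi/T_j)$ per particle. By induction, $\nu_j$ has $(2j+1)\Gamma T_j$ particles. All rounds and the pilot therefore cost $O(J^2\ell\Gamma\Phi)$. Since $\Gamma=O(\ell^2\log(2T))$, the query bound follows. ∎

For Corollary 1, put $w=\bar d/d$ and $g=w\,(f-\mathbb E_u(f))$. Then $\pi(w)=1$ and $\pi(g)=0$, and both functions have variance at most $\pi(w^2)\le W$. The error of the estimator is $\nu(g)/\nu(w)$. Each of the events $\mathcal A\cap\{|\nu(g)|>\epsilon/2\}$ and $\mathcal A\cap\{|\nu(w)-1|>1/2\}$ has probability at most $0.1$. The failure probability is thus at most $0.22$. ∎

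### D. Proofs of Lemma 3 and Corollary 2

Let $g=p_t(x,\cdot)$ and $a_t=\|g\|^2$. We have $0\le\bar g\le k$ and $\pi(\bar g)=1$, so $\|\bar g\|^2\le k$. Therefore
$$a_t-a_{t+1}=\langle g,(\mathbf I-\mathbf P^2)g\rangle\ge\zeta\rho\|g-\bar g\|^2\ge\zeta\rho(a_t-k).$$
Iterating from $a_0=1/\pi(x)$ proves the lemma.

For the corollary, let $s_0=\lceil\ln(2|\mathcal E|)/(\zeta\rho)\rceil$. If $|\mathcal E|$ is unknown, start the same recursion from $a_r\le S$ and use $s_0=r+\lceil\ln(S)/(\zeta\rho)\rceil$ instead. We may assume $S\le\tau^2T$ here, since otherwise $O(T)$ separate burn-ins already meet the claimed bound.

Take $K(t)=S$ for $t<s_0$ and $K(t)=\min\{S,k+1\}$ afterwards. Then $\Phi(T)\le T+s_0\sqrt{TS}+(k+1)\tau$, and Corollary 1 applies. ∎

### E. Proof of Lemma 4

We use the matrix Bernstein inequality [19, Thm. 1.4]. Let $X_i$ be independent, centered, symmetric $n\times n$ matrices with $\|X_i\|\le2$ and $\|\sum_i\mathbb EX_i^2\|\le v$. Then
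$$\mathbb P\Big[\big\|\textstyle\sum_iX_i\big\|\ge x\Big]\le2n\exp\left(-\frac{x^2}{2v+4x/3}\right).\tag{7}$$
Below, $o(1)$ refers to $d\to\infty$ and is uniform over the finitely many graphs $H$.

*Construction.* We use a colored version of a random lift [18] of the complete graph. Choose a multiple $M$ of $k\Delta/\beta$ with $kd\le M\le2kd$. Take $d+1$ *slots* of $M$ nodes each.

Color each slot independently and uniformly at random, subject to giving $M/k$ nodes to each color. The colors are the nodes of $H$, and each node inherits the label of its color. Join each pair of slots by an independent perfect matching, chosen uniformly among those having exactly $M\mathbf Q(a,b)/k$ edges from color $a$ to color $b$ for all $a,b$. The graph is simple and $d$-regular, and its average label is that of $H$. The seed is the first node of the first slot.

*Part (a).* Condition on the coloring. Nodes of colors $a,b$ in different slots are adjacent with probability $k\mathbf Q(a,b)/M\le1/d$.

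Fix a node $x$, condition on the matchings at its slot, and fix another slot. The $d-1$ two-step paths from $x$ into that slot have independent endpoints, each taking any given value with probability at most $1/d$. Let $I_i$ be the number of earlier endpoints equal to the $i$-th. Its conditional mean is at most one.

With $\lambda=\lceil d^{1/4}\rceil$, we have $\mathbb P[I_i\ge\lambda]\le1/\lambda!$. By Azuma's inequality, $\sum_i\min\{I_i,\lambda\}\le2d$ except with probability $e^{-d/(2\lambda^2)}$. Both probabilities decay faster than any power of $d$. So, with probability $1-o(1)$, the squared multiplicities of the endpoints sum to $d-1+2\sum_iI_i\le5d$ for every $x$ and every slot. Including the $d$ paths that return to $x$,
$$\kappa_G(2)\le M(d+1)\,\frac{6d^2}{d^4}\le14k.$$

Let $\bar{\mathbf P}$ be the expectation of $\mathbf P$ given the coloring. The squares of the adjacency matrices of the matchings sum to $d\mathbf I$. Thus (7) with $v=d$ and $x=d^{2/3}$ gives $\|\mathbf P-\bar{\mathbf P}\|\le d^{-1/3}$ with probability $1-o(1)$.

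The chain $\bar{\mathbf P}$ moves to a uniformly chosen other slot, updates the color by $\mathbf Q$, and picks a uniform node of that slot and color. For $t\ge1$, each row of $\bar{\mathbf P}^t$ therefore has a density of squared norm at most $(1+1/d)\kappa_Q(t)$. The same holds for mixtures of rows. Hence
$$\|p_{t+2}(x,\cdot)\|=\|\mathbf P^tp_2(x,\cdot)\|\le\sqrt{(1+1/d)\kappa_Q(t)}+t\,d^{-1/3}\sqrt{14k}.$$
This proves (a).

*Part (b).* When a node is queried, reveal its color and then expose its remaining edges one at a time. Also reveal the color of any node that acquires a second exposed edge. A listed node of unrevealed color, which we call *hidden*, then has exactly one exposed edge. Each slot contains at most $N+1$ nodes that have been seen.

Write $(x)_i$ for the falling factorial. Counting colorings and matchings shows that a given set of exposed edges, together with given colors of all seen nodes, has probability
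$$\prod_{\text{slots}}\frac{\prod_a(M/k)_{u_a}}{(M)_u}\ \prod_{\text{slot pairs}}\frac{\prod_{a,b}(M\mathbf Q(a,b)/k)_{h_{ab}}}{\prod_a(M/k)_{h_{a\cdot}}\prod_b(M/k)_{h_{\cdot b}}}.\tag{8}$$
Here $u_a$ counts the seen nodes of color $a$ in the slot, and $u=\sum_au_a$. The number $h_{ab}$ counts exposed edges of the slot pair by color, and dots denote sums.

Every exposed edge has a queried endpoint. So (8), summed over the hidden colors, depends on $H$ only through the neighbor lists of the revealed colors. A newly revealed color is always adjacent in $H$ to an earlier one. A crawler on $H$ can therefore query each color when it is first revealed, and sample each next observation from its exact conditional law. It remains to count the revealed colors.

In (8), a slot factor equals $(1+o(1))k^{-u}$. A pair factor equals $1+o(1)$ times the product of $k\mathbf Q(a,b)/M$ over its edges. Recoloring one hidden node changes only two factors, and adding an edge between seen nodes changes only one. This gives two estimates, uniformly over histories.

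- A hidden node attached to color $a'$ has color $b$ with probability $(1+o(1))\mathbf Q(a',b)$.
- The next edge from a node of color $a$ into that node's slot hits it and reveals color $b$ with probability at most $(1+o(1))\mathbf Q(a',b)\,k\mathbf Q(a,b)/M$.

By the first estimate, queries to hidden nodes reveal at most $(1+o(1))\beta N$ new colors in expectation.

Call a color $b$ *heavy* once more than $\Delta/\beta$ queried nodes have colors adjacent to $b$. At most $\beta N$ colors ever become heavy. If $b$ is new and not heavy, then $\mathbf Q(a',b)$ summed over the hidden nodes of one slot is at most one.

By the second estimate, an edge exposure therefore reveals a new color that is not heavy with probability at most
$$(1+o(1))\sum_{b\ne a}\frac{k\mathbf Q(a,b)}M\le(1+o(1))\frac\beta d.$$
There are at most $Nd$ exposures. The three contributions total at most $(3+o(1))\beta N\le4\beta N$. ∎

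### F. Proof of Lemma 5

*Case $k<400T$.* Let $k'=\min\{k,\lfloor T/10^4\rfloor\}$. For small $c$, we have $k'\ge\max\{200,k/10^7\}$. Take the complete graph on $k'$ nodes, with $\Delta=k'$ and independent fair labels. Then $\kappa_Q(t)=1+(k'-1)(1-\beta)^{2t}$, which gives (a).

After at most $k'/2$ queries, at least $k'/2$ fair bits remain unseen. Their sum takes any given value with probability at most $\sqrt{2/k'}$. The success probability is thus at most $(2\epsilon k'+1)\sqrt{2/k'}<0.2$.

*Case $k\ge400T$.* Take $k'=k$, $D=\lceil200\ln k\rceil$ and $\Delta=6D$. By decreasing $c$, we may assume that $k$ exceeds any given absolute constant.

Choose $p\in\{\frac12,\frac12+3\epsilon\}$ by a fair coin. Give the nodes independent labels with probabilities $p_1=p$ and $p_0=1-p$. Join nodes of labels $u,v$ independently with probability $\frac Dk\omega(u,v)$, where
$$\omega(u,v)=(1-\gamma)\frac{\mathbb I\{u=v\}}{p_u}+\gamma\le3.$$

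*Part (a).* Chernoff bounds give the following with probability tending to one as $k\to\infty$. Both label classes have at least $k/3$ nodes, all degrees are at most $\Delta$, and at least $\gamma Dk/9$ edges join the two classes.

Inside a class, the expected Laplacian has all its nonzero eigenvalues equal to some $\mu\ge D/3$. Apply (7) with $v=2\mu$ and $x=\mu/2$. The Laplacian gap of the class is then at least $D/6$, except with probability $2ke^{-D/56}$.

On these events, $E(g)=\sum_{xy\in H}(g(x)-g(y))^2$ satisfies
$$\sum_x(g(x)-\bar g(x))^2\le\frac6DE(g).$$
Since $\langle g,(\mathbf I-\mathbf Q)g\rangle=\beta E(g)/(\Delta k)$, Lemma 3 applies with $\rho=\beta/36$ and $\zeta=1$. This is the first bound.

Let $\bar g_0,\bar g_1$ be the two class averages. Along each edge $xy$ between the classes, write $\bar g_0-\bar g_1$ as a sum of three differences, passing through $g(x)$ and $g(y)$. Squaring and summing gives
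$$\frac{\gamma Dk}9(\bar g_0-\bar g_1)^2\le3E(g)+3\Delta\sum_x(g(x)-\bar g(x))^2\le111E(g).$$
Thus $\operatorname{Var}(g)=O(E(g)/(\gamma Dk))$, and $\mathbf Q$ has spectral gap $\Omega(\beta\gamma)$. As $\mathbf Q$ is positive semidefinite, the second bound follows.

*Part (b).* Let $q$ be the query budget. For small $c$, we have $z:=qD/k\le1$. At each query, reveal the label of the node and then examine its pairs with unqueried nodes one at a time. Whenever an edge to an already listed node appears, reveal that node's label too.

Given this history and $p$, the unrevealed labels are independent. For an unrevealed node, let $R_v=\prod(1-\frac Dk\omega(u',v))$, where the product runs over its examined non-edges and $u'$ is the label of the other endpoint. Its label $v$ has probability proportional to $p_vR_v$ if it is unlisted, and to $p_v\omega(u,v)R_v$ if it was listed by a node of label $u$.

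On $p\in[\frac12,\frac12+3\epsilon]$, the logarithms of $p_v$ and $\omega$ have bounded derivatives. Both $\ln R_v$ and its derivative are $O(z)$. We now bound the Kullback–Leibler divergence between the two laws of the history by the chain rule, bounding each step by its $\chi^2$-divergence.

1. *Label of a queried node.* The seed contributes $O(\epsilon^2)$. Any other unrevealed label differs from that of the listing node with probability $O(\gamma)$, and its log-odds change by $O(\epsilon)$. It contributes $O(\gamma\epsilon^2)$.
2. *Pair with a listed node.* Each outcome containing an edge has probability $O(D/k)$, which changes by a factor $1+O(\epsilon)$. The pair contributes $O(\epsilon^2D/k)$. In expectation at most $3qD$ nodes are listed, so there are at most $3q^2D$ such pairs.
3. *Pair with an unlisted node.* If the queried node has label $u$, an edge appears with probability
$$\frac Dk\left[\gamma+\frac{(1-\gamma)R_u}{p_0R_0+p_1R_1}\right].$$
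Since $R_1-R_0=O(z)$, this changes by a factor $1+O(\epsilon z)$. The at most $qk$ such pairs contribute $O(qD\epsilon^2z^2)=O(\epsilon^2q^2D^2/k)$.

The total is $O(\epsilon^2(1+\gamma q+q^2D^2/k))$, which is at most $0.02$ for small $c$. By Pinsker's inequality, $p$ is guessed correctly with probability at most $0.55$.

By Chebyshev's inequality, the average label is within $\epsilon/4$ of $p$ with probability at least $0.99$. In that event, a successful estimate identifies $p$. The success probability is therefore at most $0.56$. ∎

### G. Proof of Theorem 2

The upper bound follows from Theorem 1, Corollary 1 and the use of $O(T)$ separate burn-ins of length $O(\tau\log T)$.

For the lower bound, note first that large complete graphs belong to $\mathcal C(K,\tau)$. Give them independent labels of mean $\frac12$ or $\frac12+3\epsilon$. Each query contributes divergence $O(\epsilon^2)$, so $N^\star=\Omega(T)$.

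Since $K(2)=K(t_*)$, the maximum in (1) is attained at some $t\in[t_*,\tau]$. With $c$ from Lemma 5, fix an absolute constant $C_1\ge20/c$, and take $C$ much larger than $C_1$. Set
$$k=\left\lfloor\min\left\{\frac{K(t)}{14},\,\tau^2T\right\}\right\rfloor,\qquad\frac1\beta=\left\lfloor\frac t{C_1\Lambda}\right\rfloor,\qquad\gamma=\frac12\max\left\{\frac t\tau,\,k^{-1/2}\right\}.$$
Then $k\ge200$, $\beta\le1/2$ and $\ln k\le2\Lambda$. Both $\beta(t-2)$ and $\beta\gamma(\tau-2)$ are at least $C_1\Lambda/4$.

Draw $H$ from Lemma 5, and map it to $G$ by Lemma 4 with $N=N^\star$. With probability at least $0.99^2$,
$$\kappa_G(2)\le14k\le K(t),\qquad\kappa_G(t)\le4\le K(\tau),\qquad\kappa_G(\tau)\le5/4.$$
By the monotonicity of $\kappa_G$ and $K$, these inequalities put $G$ in $\mathcal C(K,\tau)$.

Let $q=\lfloor c\min\{k,T/\gamma,\sqrt{Tk}/\ln k\}\rfloor$, which is positive for large $C$. Simulate an optimal crawler on $H$, stopping if it needs more than $q$ queries or meets a degree above $\Delta$. By Lemma 4(b) and Markov's inequality, the simulation succeeds with probability at least
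$$\tfrac34(0.99)^2-\frac{4\beta N^\star}q.$$
By Lemma 5(b), this is at most $0.6$. Hence
$$N^\star\ge\frac q{40\beta}=\Omega\Big(\Lambda^{-2}\min\big\{\tau T,\ tk,\ t\sqrt{Tk}\big\}\Big).$$

If $K(t)/14>\tau^2T$, the last minimum equals $\tau T$. Otherwise $k\ge K(t)/28$. In both cases the minimum is $\Omega(\min\{\tau T,\Phi(T)-T\})$. Together with $N^\star=\Omega(T)$, this proves the theorem. ∎
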